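# On the Global Optima of Representation Learning Against Unrestricted Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sadeghi, Yu and Boddeti solved adversarial representation learning in closed form for an adversary that is a linear regressor. Against non-linear adversaries their spectral solution has been justified only for Gaussian and similarly symmetric data, and it can reveal almost all of the sensitive attribute. In this paper both the encoder and the adversary are arbitrary. For log-concave features, we show that every linear encoder can be replaced by one of the same dimension that keeps a fifth of its utility and whose linear leakage bound holds against every adversary. The spectral value therefore determines the unrestricted global optimum within a factor of 5 in all dimensions, and the same holds under any number of leakage constraints. The fraction 1/5 cannot be raised above 2/3, and no positive fraction works for all distributions. Without log-concavity, we obtain (a) a single feature map that gives the same protection with an explicit utility bound, and (b) the exact global optimum on any finite data set, from a convex program of polynomial size when the sensitive attribute has fixed dimension.

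## 1. Introduction

Adversarial representation learning (ARL) is a standard way to remove sensitive information from data for the sake of privacy or fairness [2, 3]. It has three players: (i) an encoder that produces an embedding, (ii) a predictor that estimates a target from the embedding, and (iii) an adversary that estimates a sensitive attribute from it.

The main theorem of Sadeghi, Yu and Boddeti [1, Theorem 3] treats squared loss, a linear or kernel encoder, and a linear predictor and adversary. It expresses the optimum of the Lagrangian as a sum of negative eigenvalues of one matrix. The result is exact for that model, but three difficulties remain.

– The guarantee covers only linear adversaries. An embedding with zero certified leakage can nearly determine the sensitive attribute (Theorem 2).

– The spectral value bounds what arbitrary encoders can achieve against arbitrary adversaries [6, 11]. Attaining the bound has required Gaussian-type assumptions, so its accuracy for other data is unclear.

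– On finite data, the known exact formulation of the unrestricted problem is a completely positive program [13], and such programs are intractable in general.

**Contributions:** Our main result (Theorem 3) extends the theorem of [1] to unrestricted encoders and adversaries for all log-concave features, with a loss of at most a factor of 5. A loss of 3/2 is unavoidable. We then construct, for every distribution, an encoder that makes the linear certificate valid against all adversaries (Theorem 4). We bound the entire constrained trade-off for any number of adversaries (Theorem 6), and we solve the unrestricted problem exactly on finite data (Theorem 7). Proofs are in the appendix.

**Notation:** $C_a$ is the covariance of a random vector $a$, and $C_{ab}$ is a cross-covariance. A random vector is *isotropic* if it has mean zero and covariance $I$. It is *log-concave* if its density is $e^{-\varphi}$ for a convex $\varphi$ with values in $\mathbb R\cup\{+\infty\}$. Examples are Gaussians, products of exponential, Laplace or logistic laws, uniform laws on convex bodies, and their affine images. We write $\preceq$ for the positive semidefinite order and $\|\cdot\|_F$ for the Frobenius norm. The letter $G$ always denotes a $d\times k$ matrix with orthonormal columns.

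## 2. Prior Work

**Adversarial Representation Learning:** After [1], Sadeghi et al. [4] used kernel ridge regressors as predictor and adversary, and trained the encoder by gradient descent. A later closed-form solution [5] replaces the adversary by a dependence measure, which captures all dependence under an approximate normality assumption. Zhao et al. [6] bound the trade-off for unrestricted players. They show attainability under a regularity condition that holds for Gaussian features. Concept erasure has a closed-form solution against linear adversaries [7], and recent work builds non-linear erasers for a specified concept [8, 9, 10]. We know of no earlier dimension-free comparison between the spectral and unrestricted optima for log-concave data.

**Information Design:** The unrestricted problem is an instance of Bayesian persuasion with a quadratic payoff. The closest predecessor of Theorem 3 is due to Tamura [11], who reduced the problem to the covariance of the posterior mean, gave the semidefinite bound, and attained it for Gaussian priors. Massicot and Langbort [12] extend this to a somewhat larger class and observe that the attainable covariances are unclear for general priors. Sayin and Başar [13] give the completely positive formulation. Structural and dual descriptions of optimal signals appear in [14, 15, 16]. Theorem 7 extends the pooling argument of Rayo and Segal [14].

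**Log-Concave Measures:** We use Eldan's stochastic localization [17] with a control matrix, as in [18]. Klartag [19] earlier chose the control so as to confine the barycenter to a given set. Our quantitative input is the third-moment bound of Letwin [21], which builds on Chen and Klartag [20]. Klartag and Lehec [22] use that bound to control a log-determinant along the process. The new step here is a control under which it governs a Schur complement. Theorem 4 combines the moment measure theorem [23] with the classical projection property of score functions [24]. A related integration by parts is used by Fathi [25].

## 3. Adversarial Representation Learning

### 3.1 Problem Setting

Let $x$ be the data, with square-integrable target $y\in\mathbb R^p$ and sensitive attribute $s\in\mathbb R^q$. Let $w=w(x)\in\mathbb R^d$ be isotropic features, with law $\mu$, that express the two regression functions:

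$$
\mathbb E[y\mid x]=\mathbb Ey+C_{yw}w,\qquad \mathbb E[s\mid x]=\mathbb Es+C_{sw}w. \tag{1}
$$

Such features always exist, since we may whiten $(\mathbb E[y\mid x],\mathbb E[s\mid x])$ on its affine hull. Condition (1) also holds for the whitened input in a linear model, and for the whitened features of a strictly positive definite kernel on a finite sample.

An *encoder* is any map from $x$ to a square-integrable $z\in\mathbb R^r$, possibly using independent randomness. Its utility and leakage are

$$
U(z)=\operatorname{Tr}[C_y]-\min_{g\text{ affine}}\mathbb E\|y-g(z)\|^2,\qquad
L(z)=\operatorname{Tr}[C_s]-\min_{h\text{ measurable}}\mathbb E\|s-h(z)\|^2 .
$$

If $r\ge p$, the affine predictor is no restriction, because $z$ can be replaced by $\mathbb E[y\mid z]$. The ARL problem is to maximize $U(z)$ subject to $L(z)\le\ell$. With constant terms dropped as in [1], its Lagrangian is

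$$
J^*_\lambda=\inf_z\ \{\lambda L(z)-(1-\lambda)U(z)\},\qquad 0\le\lambda\le1. \tag{2}
$$

To state the result of [1], put

$$
A_y=C_{wy}C_{yw},\qquad A_s=C_{ws}C_{sw},\qquad B=\lambda A_s-(1-\lambda)A_y .
$$

The linear encoder $G^Tw$ has utility $\operatorname{Tr}[A_yGG^T]$. Its leakage *to a linear adversary* is $\operatorname{Tr}[A_sGG^T]$. Let $\beta_1\le\dots\le\beta_j<0$ be the negative eigenvalues of $B$, and let $\gamma=\min\{r,j\}$. Let $V=[v_1,\dots,v_\gamma]$ hold corresponding orthonormal eigenvectors. Theorem 3 of [1] says that with linear players the optimum of (2) is $\beta_1+\dots+\beta_\gamma$, attained by the *spectral encoder* $V^Tw$.

### 3.2 The Log-Concave Case

#### 3.2.1 Optimization Problem

Call $(m,w)$ a *martingale pair* if $\mathbb E[w\mid m]=m$, and define

$$
\mathcal K=\{C_m:\ (m,w)\text{ is a martingale pair with } w\sim\mu\}.
$$

Each encoder determines a matrix $K(z)=\operatorname{Cov}(\mathbb E[w\mid z])\in\mathcal K$. The following reduction is essentially known [6, 11] and holds for every $\mu$.

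**Lemma 1.**

(a) *The set $\mathcal K$ is convex and compact, contains $0$, and lies in $\{K:0\preceq K\preceq I\}$.*

(b) *Every encoder has $L(z)=\operatorname{Tr}[A_sK(z)]$ and $U(z)=\operatorname{Tr}[A_yK']$, where $0\preceq K'\preceq K(z)$ and $\operatorname{rank}K'\le r$.*

(c) *Let $K\in\mathcal K$, and suppose $r\ge\min\{\operatorname{rank}K,\,p\}$. Then a single encoder has $U(z)=\operatorname{Tr}[A_yK]$, and has $L(z)\le\operatorname{Tr}[A_sK]$ for every $s$ satisfying (1).*

The analysis of [1] optimizes over projectors $GG^T$. These need not belong to $\mathcal K$, because $\mathbb E[w\mid G^Tw]$ can leave the range of $G$. The resulting leakage can be almost total.

**Theorem 2.** *For every $k\le r$ there are log-concave features satisfying (1), with scalar $s$, such that for all $\lambda\in(0,1)$ the spectral encoder leaks nothing to a linear adversary, whereas*

$$
L(V^Tw)=\frac{k}{k+2}\operatorname{Var}(s).
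$$

#### 3.2.2 Learning

Although the spectral encoder fails, its subspace and its value remain useful.

**Theorem 3.** *Let $w$ be isotropic and log-concave, in any dimension $d$.*

(a) *For every $G$ there is $K\in\mathcal K$ with $\frac15GG^T\preceq K\preceq GG^T$.*

(b) *Every matrix $K$ with $0\preceq K\preceq\frac15I$ belongs to $\mathcal K$.*

(c) *For all $\lambda$ and $r$,*

$$
\beta_1+\dots+\beta_\gamma\ \le\ J^*_\lambda\ \le\ \tfrac15(\beta_1+\dots+\beta_\gamma). \tag{3}
$$

*The upper bound is met by a $\gamma$-dimensional encoder with at least a fifth of the utility of the spectral encoder. No adversary learns more from it than a linear adversary learns from the spectral encoder.*

*Statements (a) and (b) are false if $1/5$ is replaced by any number greater than $2/3$.*

By the choice of features after (1), it suffices that $(\mathbb E[y\mid x],\mathbb E[s\mid x])$ be log-concave on its affine hull. The law of $x$ is otherwise arbitrary.

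When $\mu$ has compact support, the encoder is a sequence of noisy linear measurements. For a vector $\theta$ and a symmetric matrix $Q$, let $a$ and $C$ be the mean and covariance of

$$
\mu_{\theta,Q}(dw)\ \propto\ \exp\!\big(\theta^Tw-\tfrac12w^TQw\big)\,\mu(dw),
$$

and set

$$
R=(G^TC^{-1}G)^{-1},\qquad D=C^{-1}GR^{1/2}. \tag{4}
$$

On input $w$, the encoder starts at $(\theta_0,Q_0)=(0,0)$ and runs

$$
d\theta_t=D_t\,(D_t^Tw\,dt+dW'_t),\qquad dQ_t=D_tD_t^T\,dt, \tag{5}
$$

where $W'$ is a Brownian motion in $\mathbb R^k$. It outputs $z=G^Ta_t$.

The measure $\mu_{\theta_t,Q_t}$ is the adversary's posterior after seeing all the measurements. Measuring along $C_t^{-1}G$ makes the posterior mean move only within the range of $G$. At time $t$ this encoder satisfies (a) with constant $(1-e^{-5t})/5$, and the general case follows by taking limits.

Randomness can be removed at an arbitrarily small cost in utility. Quantize the output to finitely many values, which lowers $K$ as little as we wish. Since $\mu$ has no atoms, the theorem of Dvoretzky, Wald and Wolfowitz [26] gives a partition of $\mathbb R^d$ with the same cell probabilities and conditional means.

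### 3.3 Distribution-Free Extension Through Moment Maps

Kernel features are often not log-concave. For them we use the following theorem of Cordero-Erausquin and Klartag [23, Theorem 2]. Let $\mu$ be a centered probability measure that is not supported on a hyperplane. Then there is a convex $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ such that $e^{-\psi}$ is a probability density and

$$
\xi\sim e^{-\psi}\quad\Longrightarrow\quad\nabla\psi(\xi)\sim\mu .
$$

Moreover, $\psi$ is lower semicontinuous, and its discontinuity set has zero $(d-1)$-dimensional Hausdorff measure.

Given $w$, draw a new feature vector $\xi$ from its conditional law given $\nabla\psi(\xi)=w$. If $\mu$ has a density, this is the deterministic map $\xi=\nabla\psi^*(w)$, where $\psi^*$ is the convex conjugate. The map depends only on $\mu$.

**Theorem 4.** *For every isotropic $w$ and every $G$, the encoder $z=\mathbb E[G^Tw\mid G^T\xi]$ satisfies $\mathbb E[w\mid z]=Gz$ and*

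$$
G\,(G^TC_\xi G)^{-1}G^T\ \preceq\ K(z)\ \preceq\ GG^T .
$$

*In particular $L(z)\le\operatorname{Tr}[A_sGG^T]$, and*

$$
\sum_{i\le\gamma}\beta_i\ \le\ J_\lambda^*\ \le\ \sum_{i\le\gamma}\frac{\beta_i}{v_i^TC_\xi v_i}.
$$

Thus we compute $V$ from $w$ exactly as in [1], and then apply it to $\xi$. If $s$ is a one-hot label and the linear leakage is zero, the embedding is statistically independent of $s$. For Gaussian $w$ we may take $\xi=w$, and the two bounds coincide.

## 4. Analytical Bounds

We now return to the constrained problem. Let $r\ge p$, and consider finitely many sensitive attributes $s_i$ satisfying (1), with budgets $\ell=(\ell_i)\ge0$. Let $\Psi(\ell)$ be the largest utility of an encoder that meets every budget against unrestricted adversaries. Its spectral counterpart is the semidefinite program

$$
\Phi(\ell)=\max\{\operatorname{Tr}[A_yK]:\ 0\preceq K\preceq I,\ \operatorname{Tr}[A_{s_i}K]\le\ell_i\ \text{for all } i\}. \tag{6}
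$$

Since $K$ may be a projector, $\Phi$ is at least the constrained optimum with linear players.

For general distributions we use the least mean absolute deviation,

$$
\rho=\min_{\|v\|=1,\ b\in\mathbb R}\mathbb E|v^Tw-b|>0 .
$$

The next lemma rests on binary signals of the kind used in the study of perfect privacy [27].

**Lemma 5.** *For every isotropic $w$, each $K\succeq0$ with $\operatorname{Tr}[K]\le\rho^2$ belongs to $\mathcal K$.*

**Theorem 6.** *For every isotropic $w$ we have $\Psi(\ell)\le\Phi(\ell)$, with equality if (6) has a solution of trace at most $\rho^2$. If $w$ is log-concave, then*

$$
\tfrac15\Phi(\ell)\ \le\ \tfrac15\Phi(5\ell)\ \le\ \Psi(\ell)\ \le\ \Phi(\ell),
$$

*and $\Psi(\ell)=\Phi(\ell)$ whenever (6) has a solution $K\preceq\frac15I$.*

For example, if $\sum_iA_{s_i}\succ0$, then (6) gives the exact global optimum for all sufficiently small budgets.

## 5. Computational Complexity

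Theorems 3 and 4 concern a known distribution, and we make no claim about the running time of their encoders. On finite data, which is the setting of the kernel solution in [1], the unrestricted optimum can be computed directly.

Let $x$ take values $x_1,\dots,x_n$ with positive probabilities $\pi=(\pi_i)$. Put $\bar y_i=\mathbb E[y\mid x_i]-\mathbb Ey$ and $\bar s_i=\mathbb E[s\mid x_i]-\mathbb Es$, and define

$$
H_{ii'}=\lambda\,\bar s_i^T\bar s_{i'}-(1-\lambda)\,\bar y_i^T\bar y_{i'} .
$$

Let $\mathcal F$ consist of the nonempty sets $F\subseteq\{1,\dots,n\}$ such that $h^THh>0$ for every nonzero $h$ supported on $F$ with $\mathbf 1^Th=0$. All singletons belong to $\mathcal F$.

**Theorem 7.** *Let $r\ge p$. Every $F\in\mathcal F$ has at most $q+1$ elements, and*

$$
J^*_\lambda=\min\Big\{\sum_{F\in\mathcal F}\frac{c_F^THc_F}{\mathbf 1^Tc_F}\ :\ c_F\in\mathbb R^n_{\ge0},\ \operatorname{supp}c_F\subseteq F,\ \sum_Fc_F=\pi\Big\}, \tag{7}
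$$

*where $0/0=0$. This is a convex program with $O(n^{q+1})$ blocks, each of size at most $q+1$. Given a solution, an optimal encoder on input $x_i$ draws $F$ with probability $c_{F,i}/\pi_i$ and outputs $\sum_{i'}c_{F,i'}\bar y_{i'}/\mathbf 1^Tc_F$. For every budget $\ell\ge0$,*

$$
\Psi(\ell)=\inf_{0\le\lambda<1}\frac{\lambda\ell-J^*_\lambda}{1-\lambda}. \tag{8}
$$

A binary attribute can be coded with $q=1$, so only singletons and pairs occur. Equation (8) shows that the possible gap between the constrained problem and its Lagrangian, noted in [1], is absent for unrestricted encoders.

## 6. Examples

Two examples show the limits of Theorem 3.

### 6.1 Two Exponentials

Let $x_1,x_2$ be independent standard exponentials. Take $w=(x_1-1,x_2-1)$, $y=x_1-x_2$ and $s=x_1+x_2$. Then $w$ is isotropic and log-concave. Since $y$ and $s$ are uncorrelated, $\Phi(0)=\operatorname{Var}(y)=2$, attained at $GG^T$ with $G=(1,-1)^T/\sqrt2$.

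The ratio $u=y/s$ is uniform on $[-1,1]$ and independent of $s$. If $L(z)=0$, then $\mathbb E[s\mid z]=2$, and the Cauchy–Schwarz inequality gives

$$
\mathbb E[y\mid z]^2\le\mathbb E[s\mid z]\,\mathbb E[su^2\mid z]=2\,\mathbb E[su^2\mid z].
$$

Hence $U(z)\le4/3$. The encoder $z=u$ attains this value, so $\Psi(0)=\frac23\Phi(0)$. By Lemma 1(c), any $K\in\mathcal K$ with $cGG^T\preceq K\preceq GG^T$ has $c\le2/3$. This proves the last assertion of Theorem 3.

Here $\psi(\xi)=\sum_i(e^{\xi_i}-\xi_i)$ and $\xi_i=\log x_i$. So $G^T\xi$ is an invertible function of $u$, and the encoder of Theorem 4 is globally optimal at zero leakage.

### 6.2 Quadratic Kernel

Let $x\sim N(0,I_k)$, $y=x$ and $s=\operatorname{vec}(xx^T)$. Let $w$ list the orthonormal Hermite polynomials of degrees one and two, and let $G$ select those of degree one. Then $\Phi(0)=k$.

If $L(z)=0$, then $\mathbb E[x\mid z]\,\mathbb E[x\mid z]^T\preceq\mathbb E[xx^T\mid z]=I$. Thus $\|\mathbb E[x\mid z]\|\le1$ and $\Psi(0)\le1$.

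In the other direction, Gaussian hypercontractivity gives $\|g\|_4\le3\|g\|_2$ for polynomials $g$ of degree at most two. Hölder's inequality then gives $\|g\|_1\ge\|g\|_2/9$, so $\rho\ge1/9$. Applying Lemma 5 to $(\rho^2/k)GG^T$, we find

$$
\frac1{81k}\le\frac{\Psi(0)}{\Phi(0)}\le\frac1k .
$$

Bounded fourth moments therefore cannot replace log-concavity in Theorem 3. The loss of order $k$ in Lemma 5 is also necessary.

## 7. Concluding Remarks

We have extended the spectral theory of ARL to unrestricted adversaries. Its leakage certificate can be made valid for every distribution. For log-concave features this costs at most a constant fraction of the utility, whatever the dimension and the number of adversaries. On finite data the unrestricted optimum is the value of an explicit convex program.

We have not determined the best constant in Theorem 3, which lies between $1/5$ and $2/3$. We also do not know whether $C_\xi$ is bounded by a universal constant for isotropic log-concave $w$. If it is, the single deterministic map of Section 3.3 would give a dimension-free guarantee as well. Generalization from samples and losses other than the squared error are not treated here.

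## Appendix A. Proofs

We use two facts.

**Third moments** ([21, Theorem 1.2 and the proof of Theorem 1.1]; stated in this form in [22, Theorem 2]). If $\omega$ is isotropic and log-concave in any dimension, then for every vector $v$,

$$
T(v):=\mathbb E[(v^T\omega)\,\omega\omega^T]\quad\text{satisfies}\quad\|T(v)\|_F^2\le8\|v\|^2. \tag{9}
$$

Note that $T(v)$ is symmetric and that $T(u)v=T(v)u$.

**Limits of martingale pairs.** Let $(m_n,w_n)$ be martingale pairs, where the $w_n$ are isotropic and converge in law to an isotropic $w$. Then a subsequence converges in law to a martingale pair $(m,w)$, and $C_{m_n}\to C_m$ along it.

Indeed, $\mathbb E\|w_n\|^2=d=\mathbb E\|w\|^2$, so the variables $\|w_n\|^2$ are uniformly integrable. So are the variables $\|m_n\|^2\le\mathbb E[\|w_n\|^2\mid m_n]$. The pairs are therefore tight, and second moments converge along any weakly convergent subsequence. For bounded continuous $g$, the identity $\mathbb E[(w_n-m_n)g(m_n)]=0$ passes to the limit.

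### A.1 Proof of Lemma 1

(a) A martingale pair satisfies $I=C_m+C_{w-m}$, so $0\preceq C_m\preceq I$. The choice $m=0$ gives $0\in\mathcal K$. A mixture of laws of martingale pairs is again such a law, and $C_m=\mathbb E[mm^T]$ is linear in the law. This gives convexity. Closedness follows from the limit property above.

(b) Given $x$, the embedding $z$ is independent of $(y,s)$. By (1), $\mathbb E[s\mid z]=\mathbb Es+C_{sw}\mathbb E[w\mid z]$, which gives the formula for $L$. Likewise $C_{yz}=C_{yw}C_{wz}$, so $U(z)=\operatorname{Tr}[A_yK']$ with $K'=C_{wz}C_z^\dagger C_{zw}$. This matrix has rank at most $r$. It is the covariance of the best affine approximation of $\mathbb E[w\mid z]$ in terms of $z$, so $K'\preceq K(z)$.

(c) Take a martingale pair with $C_m=K$, and sample $m$ from its conditional law given $w(x)$. If $\operatorname{rank}K\le r$, output the coordinates of $m$ in the range of $K$. If $p\le r$, output $C_{yw}m$. In either case $\mathbb E[y\mid m]$ is an affine function of the output, so $U=\operatorname{Tr}[A_yK]$. The output is a function of $m$, so $L\le\operatorname{Tr}[A_sK]$. ∎

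### A.2 Proof of Theorem 2

Let $y\sim N(0,I_k)$ and $s=\frac12\|y\|^2+e$, where $e$ is an independent standard exponential. Put $x=(y,s)$, and let $w$ be its whitening. The density of $x$ is proportional to $e^{-s}$ on the convex set $\{s\ge\frac12\|y\|^2\}$, so $w$ is log-concave.

We have $C_{ys}=0$ and $\operatorname{Var}(s)=k/2+1$. Thus $B=\operatorname{diag}(-(1-\lambda)I_k,\ \lambda\operatorname{Var}(s))$. The spectral encoder is $y$ up to an orthogonal map, and its linear leakage is zero. Its true leakage is $\operatorname{Var}(\frac12\|y\|^2)=k/2$. ∎

### A.3 Proof of Theorem 3

In Steps 1–4 we assume that $\mu$ is supported in the ball of radius $M$ about the origin.

**Step 1: the process.** The quantities $a,C,R,D$ of Section 3.2.2 are smooth functions of $(\theta,Q)$, and $C\succ0$. Let $W$ be a Brownian motion in $\mathbb R^k$. The system

$$
d\theta_t=D_t(D_t^Ta_t\,dt+dW_t),\qquad dQ_t=D_tD_t^T\,dt,\qquad(\theta_0,Q_0)=(0,0), \tag{10}
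$$

has a unique solution up to an explosion time. Since $Q_t\succeq0$, the measure $\mu_t=\mu_{\theta_t,Q_t}$ is log-concave. We omit time subscripts where convenient.

By Itô's formula, $E_t(w)=\exp(\theta_t^Tw-\frac12w^TQ_tw)$ and $Z_t=\int E_t\,d\mu$ satisfy

$$
dE=E\,w^TD(dW+D^Ta\,dt),\qquad dZ=Z\,a^TD(dW+D^Ta\,dt).
$$

Hence the density $f_t=E_t/Z_t$ of $\mu_t$ with respect to $\mu$ obeys

$$
df_t(w)=f_t(w)\,(w-a_t)^TD_t\,dW_t. \tag{11}
$$

Integrating $w$ against (11) gives

$$
da=CD\,dW=GR^{1/2}\,dW. \tag{12}
$$

In particular, $a_t$ stays in the range of $G$.

Put $O=C^{1/2}D=C^{-1/2}GR^{1/2}$. By (4), $O^TO=I_k$. So its columns $o_1,\dots,o_k$ are orthonormal, and $\Pi=OO^T$ is an orthogonal projector. Under $\mu_t$, the vector $\omega=C^{-1/2}(w-a)$ is isotropic and log-concave. Let $T$ be its third-moment map from (9), and put $T_i=T(o_i)$. Integrating $ww^T$ against (11) and subtracting $d(aa^T)$ gives

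$$
dC=C^{1/2}\Big(\sum_iT_i\,dW_i-\Pi\,dt\Big)C^{1/2}.
$$

Itô's rule for a matrix inverse is $d(X^{-1})=-X^{-1}dX\,X^{-1}+X^{-1}dX\,X^{-1}dX\,X^{-1}$. It yields

$$
d(C^{-1})=C^{-1/2}\Big(-\sum_iT_i\,dW_i+\big(\Pi+\sum_iT_i^2\big)dt\Big)C^{-1/2}. \tag{13}
$$

**Step 2: there is no explosion.** By (9),

$$
\sum_iv^TT_i^2v=\sum_i\|T(v)o_i\|^2\le8\|v\|^2 .
$$

So the drift of $\operatorname{Tr}[C^{-1}]$ is at most $9\operatorname{Tr}[C^{-1}]$. Let $\tau_N$ be the first time at which $\|\theta\|+\operatorname{Tr}[Q]=N$. All coefficients are bounded before $\tau_N$, and Gronwall's inequality gives

$$
\mathbb E\operatorname{Tr}[C^{-1}_{t\wedge\tau_N}]\le d\,e^{9t}.
$$

Since $\|D\|_F^2=\operatorname{Tr}[C^{-1}\Pi]\le\operatorname{Tr}[C^{-1}]$, we obtain $\mathbb E\int_0^{t\wedge\tau_N}\|D_u\|_F^2\,du\le b_t$, where $b_t=d\,t\,e^{9t}$. Using $\|a\|\le M$ and the Itô isometry in (10),

$$
N\,\mathbb P(\tau_N\le t)\le\mathbb E\big[\|\theta_{t\wedge\tau_N}\|+\operatorname{Tr}[Q_{t\wedge\tau_N}]\big]\le(M+1)b_t+\sqrt{b_t}.
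$$

Letting $N\to\infty$ shows that the solution exists for all time.

**Step 3: $R_t$ decays at a bounded rate.** Multiply (13) by $G^T$ on the left and by $G$ on the right. Since $C^{-1/2}G=OR^{-1/2}$,

$$
d(R^{-1})=R^{-1/2}\Big(-\sum_iO^TT_iO\,dW_i+\big(I_k+\sum_iO^TT_i^2O\big)dt\Big)R^{-1/2}.
$$

We invert once more. The second-order term contributes $\sum_i(O^TT_iO)^2=\sum_iO^TT_i\Pi T_iO$, so

$$
dR=R^{1/2}\Big(\sum_iO^TT_iO\,dW_i-(I_k+\Delta)\,dt\Big)R^{1/2},\qquad
\Delta=\sum_iO^TT_i(I-\Pi)T_iO. \tag{14}
$$

Let $e\in\mathbb R^k$ be a unit vector, and put $v=Oe$. Then

$$
e^T\Delta e=\sum_i\|(I-\Pi)T(v)o_i\|^2=\|(I-\Pi)T(v)\Pi\|_F^2\le\tfrac12\|T(v)\|_F^2\le4 .
$$

The factor $\frac12$ arises because the two off-diagonal blocks of the symmetric matrix $T(v)$ have equal norms. Hence $0\preceq\Delta\preceq4I_k$.

From $C\preceq M^2I$ we get $R\preceq M^2I_k$. Together with (9), this shows that all coefficients in (14) are bounded, so its stochastic integral has mean zero. For fixed $e$, the function $g(t)=\mathbb E[e^TR_te]$ is therefore absolutely continuous, with $g(0)=1$ and $g'\ge-5g$ almost everywhere. Thus

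$$
\mathbb ER_t\succeq e^{-5t}I_k .
$$

By (12) and the Itô isometry,

$$
\mathbb E[a_ta_t^T]=G\Big(\int_0^t\mathbb ER_u\,du\Big)G^T\succeq\frac{1-e^{-5t}}5\,GG^T. \tag{15}
$$

**Step 4: the encoder.** By (11), $f_t(w)$ is a nonnegative local martingale, so $\mathbb Ef_t(w)\le1$. Since $\int f_t\,d\mu=1$, Fubini's theorem gives $\mathbb Ef_t(w)=1$ for $\mu$-almost every $w$.

Given the path up to time $t$, draw $w$ from $\mu_t$. Then $w\sim\mu$ and $\mathbb E[w\mid a_t]=a_t$, so $(a_t,w)$ is a martingale pair.

Conditionally on $w$, the path has density $f_t(w)$ with respect to its original law. By (11) and Girsanov's theorem, $W'=W-\int D^T(w-a)\,du$ is then a Brownian motion on $[0,t]$. Substituting this into (10) gives the description (5).

**Step 5: proof of (a).** For general $\mu$, condition on the ball of radius $n$ and whiten. For large $n$ this gives compactly supported isotropic log-concave laws, which converge weakly to $\mu$. Apply Steps 1–4 to the $n$th law with $t=n$, and pass to a limit of martingale pairs. By (15) we obtain $K\in\mathcal K$ with $K\succeq\frac15GG^T$ and with range contained in that of $G$. Since $K\preceq I$, it follows that $K\preceq GG^T$.

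**Step 6: proof of (b).** Suppose that $0\preceq K_0\preceq\frac15I$ and $K_0\notin\mathcal K$. By Lemma 1(a), there is a symmetric $X$ with $\operatorname{Tr}[XK_0]<\operatorname{Tr}[XK]$ for all $K\in\mathcal K$. Taking $K=0$ shows that $X$ has a negative eigenvalue.

Let $G$ hold the eigenvectors for all negative eigenvalues of $X$, and take $K$ from (a). Since $G^TXG\prec0$,

$$
\operatorname{Tr}[XK]=\operatorname{Tr}[(G^TXG)(G^TKG)]\le\tfrac15\operatorname{Tr}[G^TXG]\le\operatorname{Tr}[XK_0].
$$

The last inequality holds because, in an eigenbasis of $X$, the diagonal entries of $K_0$ lie in $[0,\frac15]$. This is a contradiction.

**Step 7: proof of (c).** By Lemma 1(b), the objective of any encoder is at least $\operatorname{Tr}[BK']$, where $0\preceq K'\preceq I$ and $\operatorname{Tr}[K']\le r$. In an eigenbasis of $B$, the diagonal entries of $K'$ lie in $[0,1]$ and sum to at most $r$. Hence $\operatorname{Tr}[BK']\ge\sum_{i\le\gamma}\beta_i$. This lower bound does not use log-concavity.

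For the upper bound, a constant encoder suffices if $\gamma=0$. Otherwise apply (a) with $G=V$, and then Lemma 1(c). The resulting $\gamma$-dimensional encoder has $U\ge\frac15\operatorname{Tr}[A_yVV^T]$ and $L\le\operatorname{Tr}[A_sVV^T]$. Its objective is at most

$$
\operatorname{Tr}[BK]=\sum_{i\le\gamma}\beta_i\,v_i^TKv_i\le\tfrac15\sum_{i\le\gamma}\beta_i .
$$

The assertion about $2/3$ was proved in Section 6.1. ∎

### A.4 Proof of Theorem 4

Almost every line parallel to a coordinate axis misses the discontinuity set of $\psi$. On such a line, $e^{-\psi}$ is continuous and log-concave. It also decays exponentially, as does every log-concave probability density. It is locally Lipschitz in the interior of its support and monotone near the ends, so it is absolutely continuous.

We may therefore integrate by parts along these lines. Both $\xi$ and $w=\nabla\psi(\xi)$ are square integrable, so Fubini's theorem gives

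$$
\mathbb E[w\,g(\xi)]=\mathbb E[\nabla g(\xi)] \tag{16}
$$

for every smooth $g$ with bounded gradient.

Put $\zeta=G^T\xi$, and take $g(\xi)=h(\zeta)$ with $h\in C_c^\infty(\mathbb R^k)$. Then $\mathbb E[w\,h(\zeta)]=G\,\mathbb E[\nabla h(\zeta)]$. Since $h$ is arbitrary, $(I-GG^T)\,\mathbb E[w\mid\zeta]=0$. Thus $\mathbb E[w\mid\zeta]=Gz$, and conditioning on $z$ gives $\mathbb E[w\mid z]=Gz$. Consequently $K(z)=GC_zG^T\preceq GG^T$.

Linear functions in (16) give $C_{w\xi}=I$, so $C_{z\zeta}=G^TC_{w\xi}G=I_k$. Hence

$$
0\preceq\operatorname{Cov}(z-C_\zeta^{-1}\zeta)=C_z-C_\zeta^{-1},\qquad\text{where } C_\zeta=G^TC_\xi G .
$$

This is the lower bound on $K(z)$.

Finally take $G=V$. Since $\mathbb E[y\mid z]$ is affine in $z$, the objective equals $\sum_{i\le\gamma}\beta_i(C_z)_{ii}$. The upper bound on $J_\lambda^*$ follows from $(C_z)_{ii}\ge(C_\zeta^{-1})_{ii}\ge1/(C_\zeta)_{ii}$. The lower bound was proved in Step 7 above. ∎

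### A.5 Proof of Lemma 5

The set $\mathcal Z=\{\mathbb E[wf(w)]:\ |f|\le1,\ \mathbb Ef=0\}$ is convex and compact, being a linear image of a weakly compact convex subset of $L^2(\mu)$.

For a unit vector $v$, let $b$ be a median of $v^Tw$. Take $f=\operatorname{sign}(v^Tw-b)$, with its value on ties chosen in $[-1,1]$ so that $\mathbb Ef=0$. Then $v^T\mathbb E[wf]=\mathbb E|v^Tw-b|\ge\rho$. So the support function of $\mathcal Z$ is at least $\rho$ in every direction, and $\mathcal Z$ contains the ball of radius $\rho$.

Given a unit vector $v$, choose an admissible $f$ with $\mathbb E[wf]=\rho v$. Output $z=\pm1$ with probabilities $(1\pm f(w))/2$. Then $z$ is uniform and $\mathbb E[w\mid z]=\rho zv$, so $\rho^2vv^T\in\mathcal K$. Every $K\succeq0$ of trace at most $\rho^2$ is a convex combination of such matrices and $0$. ∎

### A.6 Proof of Theorem 6

Since $r\ge p$, Lemma 1 gives

$$
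\Psi(\ell)=\max\{\operatorname{Tr}[A_yK]:\ K\in\mathcal K,\ \operatorname{Tr}[A_{s_i}K]\le\ell_i\ \text{for all } i\}. \tag{17}
$$

Hence $\Psi\le\Phi$, with equality if a solution of (6) lies in $\mathcal K$. Lemma 5 and Theorem 3(b) give the two stated cases of equality.

If $w$ is log-concave and $K$ attains $\Phi(5\ell)$, then $K/5$ is feasible in (17) by Theorem 3(b). So $\Psi(\ell)\ge\frac15\Phi(5\ell)\ge\frac15\Phi(\ell)$. ∎

### A.7 Proof of Theorem 7

If $|F|\ge q+2$, there is a nonzero $h$ supported on $F$ with $\mathbf 1^Th=0$ and $\sum_ih_i\bar s_i=0$. It satisfies $h^THh\le0$, so $F\notin\mathcal F$.

Define $\phi(b)=b^THb$ on the probability simplex. For $F\in\mathcal F$, this function is convex on the face indexed by $F$. The corresponding term of (7) is its perspective, which is convex and continuous. So (7) is a convex program and its minimum is attained.

Let $z$ be any encoder, and let $b(z)$ be the posterior law of $x$. Then $\mathbb Eb(z)=\pi$, and the objective in (2) is at least $\mathbb E\phi(b(z))$. The point $(\pi,\mathbb E\phi(b(z)))$ lies in the convex hull of the compact graph of $\phi$. We may therefore assume that $b(z)$ takes finitely many values.

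Suppose one of these values $b$ has support outside $\mathcal F$. There is then a nonzero $h$, supported within the support of $b$, with $\mathbf 1^Th=0$ and $h^THh\le0$. The function $\phi$ is concave along the line $b+th$. Split $b$ between the two points where this line leaves the simplex, with weights that preserve the mean. This does not increase $\mathbb E\phi$, and both new points have smaller support.

After finitely many splits, all supports lie in $\mathcal F$. Now merge the posteriors that share a support $F$. By convexity on that face, this does not increase $\mathbb E\phi$ either. Let $c_F$ be the merged posterior multiplied by its probability. These vectors are feasible for (7), so the value of (7) is at most $J_\lambda^*$.

Conversely, let $(c_F)$ be feasible, and use the encoder in the statement. The posterior given $F$ is $c_F/\mathbf 1^Tc_F$, and the output is $z=\mathbb E[y\mid F]-\mathbb Ey$. Hence

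$$
U(z)=\mathbb E\|z\|^2,\qquad L(z)\le\mathbb E\|\mathbb E[s\mid F]-\mathbb Es\|^2 .
$$

Its objective is therefore at most that of $(c_F)$ in (7). This proves (7) and the optimality of the encoder.

Finally, Lemma 1 gives $J_\lambda^*=\min_{K\in\mathcal K}\operatorname{Tr}[BK]$ when $r\ge p$. Since $\mathcal K$ is compact and convex, the minimax theorem applied to (17) gives

$$
\Psi(\ell)=\inf_{\eta\ge0}\Big\{\eta\ell+\max_{K\in\mathcal K}\operatorname{Tr}[(A_y-\eta A_s)K]\Big\}.
$$

Substituting $\eta=\lambda/(1-\lambda)$ yields (8). ∎
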